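# A Sharp Depth Bound for Separating Graphs by Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) are graph models that alternate linear aggregation over neighbors with nonlinear updates at the vertices. They can separate two graphs exactly when the tree distance between the graphs is positive. The known size-independent form of this statement rests on compactness and gives no rate. We determine the rate. Graphs of any size at tree distance $\varepsilon$ are separated by an MPNN with $O(\varepsilon^{-2/3})$ layers, whose width, layerwise Lipschitz constants and inverse margin are polynomial in $1/\varepsilon$. The exponent $2/3$ is optimal, even if only nonlinear layers are counted and unlimited linear propagation is allowed between them. We also obtain a quantitative inverse counting lemma: in the worst case, the smallest distinguishing tree has $\exp(\widetilde\Theta(\varepsilon^{-2/3}))$ vertices. Finally, the optimal error for approximating Lipschitz graph functions at depth $D$ is $\Theta(D^{-3/2})$. It becomes $\Theta(D^{-1})$ when aggregation is normalized by a degree bound.

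## 1 Introduction

Message passing neural networks (MPNNs) compute a feature at each vertex of a graph by repeatedly aggregating the features of its neighbors and applying a nonlinear map [13]. Their power to distinguish graphs equals that of color refinement [18, 22]. Color refinement, in turn, fails on two graphs exactly when they are fractionally isomorphic [20], or equivalently when every tree has the same number of homomorphisms into both [10, 11]. Grebík and Rocha [14] extended these equivalences to graphons.

For learning, one also needs to know whether graphs with similar outputs are themselves similar. Böker [3] introduced the *tree distance*, which measures how far two graphs are from being fractionally isomorphic. He proved that graphs whose small trees have sufficiently close densities are close in this distance. Böker, Levie, Huang, Villar and Morris [4] proved the corresponding statement for MPNN outputs, together with a universal approximation theorem. Both arguments use compactness of the space of graphons. They leave open how large the trees must be, how deep the networks must be, and how small the detected difference can be. For the cut distance and general subgraphs, such an inverse counting lemma has long been quantitative [5].

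Existing quantitative results concern other parameters. Color refinement can take $n-1$ rounds on $n$ vertices [16]. Lower Hölder and bi-Lipschitz estimates for MPNNs [8, 19] are proved for graphs of bounded size. Trees of bounded degree do not determine fractional isomorphism [15]. None of these results gives a bound in terms of the distance alone.

A related question is how many of the layers have to be nonlinear. Polynomial filter networks [9] propagate linearly for many steps between nonlinearities, and simplified architectures [21] keep only a final nonlinear stage. One such stage is known to lose expressive power [7], but a few of them might still replace a deep network.

In this paper, we answer both questions with bounds that do not depend on the size of the graphs. Our two main contributions are the following.

- We show that $O(\varepsilon^{-2/3})$ layers separate any two graphs at tree distance $\varepsilon$, with polynomial width and margin. This yields an explicit inverse counting lemma for trees and an approximation rate for Lipschitz graph functions.
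- We construct graphs at tree distance at least $\varepsilon$ that require $\Omega(\varepsilon^{-2/3})$ *nonlinear* layers, regardless of width and of the amount of linear propagation. Every tree that distinguishes them has $2^{\Omega(\varepsilon^{-2/3})}$ vertices.

These results concern the existence of networks and do not address training. The depth bounds match up to a constant factor, while the bounds on tree size differ by a factor $\log(1/\varepsilon)$ in the exponent.

Section 2 fixes notation and Section 3 states the problem. Section 4 constructs the separating networks, and Section 5 shows that their depth is optimal. Section 6 treats sparse graphs and Section 7 concludes. The longer proofs are in the appendices.

## 2 Notation and Preliminaries

**Graphons.** A graphon is a symmetric measurable function $W:X\times X\to[0,1]$ on a probability space $(X,\mu)$. Its aggregation operator is
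$$T_Wg(x)=\int W(x,y)g(y)\,d\mu(y).$$
A graph on $n$ vertices is a graphon on its vertex set with the uniform measure. In that case $T_W$ is the adjacency matrix divided by $n$.

**Operator Norms.** The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the $L^2\to L^2$ norm of an operator. The Hilbert–Schmidt norm satisfies $\|T_W\|\le\|T_W\|_{HS}\le1$. We also use
$$\|R\|_\square=\sup_{0\le f,g\le1}|\langle f,Rg\rangle|,\qquad \|R\|_{\infty\to1}=\sup_{|f|,|g|\le1}|\langle f,Rg\rangle|.$$
These satisfy $\|R\|_\square\le\|R\|_{\infty\to1}\le\min(4\|R\|_\square,\|R\|)$. On finite spaces, Grothendieck's inequality with Krivine's bound on its constant [17] (see also [1]) gives
$$\Big|\sum_r\langle a_r,Rb_r\rangle\Big|\le 2\|R\|_{\infty\to1}\Big\|\sum_ra_r^2\Big\|_\infty^{1/2}\Big\|\sum_rb_r^2\Big\|_\infty^{1/2}.\tag{1}$$

**Tree Distance.** An operator $S:L^2(Y)\to L^2(X)$ is *Markov* if it preserves nonnegativity, $S1=1$ and $S^*1=1$. Conditional expectations are Markov. So are products, adjoints and convex combinations of Markov operators. On finite spaces, $\langle f,Sg\rangle=\mathbb E f(x)g(y)$ for a coupling $(x,y)$ of the two measures.

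For graphons $U$ on $X$ and $W$ on $Y$, the two tree distances of [3] are
$$\delta_2(U,W)=\inf_S\|T_US-ST_W\|,\qquad \delta_\square(U,W)=\inf_S\|T_US-ST_W\|_\square ,$$
where $S$ ranges over Markov operators. Both are pseudometrics, and $\delta_\square\le\delta_2\le1$. For graphons, we bound $\delta_2$ from above and $\delta_\square$ from below, so the conclusions hold for either distance.

**Tree Densities.** For a rooted tree $F$ whose root has child subtrees $F_1,\dots,F_j$, put $\phi_F=\prod_iT_W\phi_{F_i}$. For a single vertex, put $\phi_F=1$. The homomorphism density is $t(F,W)=\int\phi_F\,d\mu$.

## 3 Problem Formulation

We are given two graphons at tree distance at least $\varepsilon$. Our goal is to find the least depth of a network, and the least size of a tree, that is guaranteed to tell them apart.

### 3.1 Networks in Operator Notation

An *MPNN of depth $D$* starts from a constant vector $H_0$ and computes
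$$H_{t+1}(x)=\Phi_{t+1}\big(H_t(x),\,T_WH_t(x)\big),\qquad N(W)=\int H_D\,d\mu,$$
where the $\Phi_t$ are Lipschitz maps between Euclidean spaces. Its *width* is the largest dimension of a feature $H_t$. For $\Lambda\ge1$, the network is *$\Lambda$-bounded* if $|H_0|$, all $|\Phi_t(0)|$ and all Lipschitz constants of the $\Phi_t$ are at most $\Lambda$.

For lower bounds we allow more. A *filter network* also starts from a constant $H_0$. From the coordinates of $H_t$, it may form any finite number of functions by repeatedly

- applying $T_W$,
- taking linear combinations,
- averaging over all vertices, and
- multiplying by a coordinate of $H_t$.

A *nonlinear layer* applies an arbitrary pointwise map to these functions and produces $H_{t+1}$. With $D$ nonlinear layers, the output consists of the averages of functions formed in this way from $H_D$. Every MPNN of depth $D$ is such a network.

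We also consider the approximation error
$$\operatorname{err}(D)=\sup_\xi\ \inf_{N,\psi}\ \sup_W\,|\xi(W)-\psi(N(W))|.$$
Here $\xi$ ranges over real functions that are $1$-Lipschitz in the tree distance, $N$ over MPNNs of depth $D$, and $\psi$ over Lipschitz readouts.

### 3.2 Summary of Results

Section 4.1 shows that $h$ rounds of refinement control the tree distance up to $4h^{-3/2}$. Section 4.2 replaces exact colors by random binary labels, whose distribution an MPNN can compute. A basic labeling scheme works for all graphs simultaneously and gives $\operatorname{err}(D)\le4D^{-3/2}$ (Theorem 3). An efficient scheme, adapted to the given pair, uses only polynomially many bits. It gives the separating network (Theorem 4) and the inverse counting lemma (Corollary 5).

A single family of examples supplies the lower bounds on depth, tree size and numerical sensitivity (Theorem 6). Theorem 10 shows that the optimal rate changes for sparse graphs.

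## 4 Construction of Separating Networks

### 4.1 Averaging over Refinement Rounds

When the distance is zero, conditional expectation onto the stable coloring gives the required Markov operator [14]. For an unstable coloring, using the best of $h$ rounds would give error $O(h^{-1/2})$. We gain a further factor $1/h$ by averaging over rounds. This is the device used to build quasicentral approximate units in operator theory [2].

Let $\Omega$ be a probability space carrying random points $x\in X$ and $y\in Y$ with the given marginals. Let $A$ and $A'$ be the operators on $L^2(\Omega)$ with kernels $U(x(\omega),x(\omega'))$ and $W(y(\omega),y(\omega'))$.

**Lemma 1.** *Let $E_0,\dots,E_h$ be the conditional expectations onto an increasing sequence of $\sigma$-algebras on $\Omega$. Suppose that for all $0\le r<h$,*
$$\|(I-E_{r+1})AE_r\|\le\eta,\qquad\|(A-A')E_r\|\le\eta.\tag{2}$$
*Then $\delta_2(U,W)\le4h^{-3/2}+5\eta$.*

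The proof is in Appendix A.1. As an example, take two $n$-vertex graphs that $h$ rounds of color refinement do not distinguish. Couple their vertices so that the colors agree, and let $E_r$ condition on the color after round $r$. Then (2) holds with $\eta=0$, so the distance is at most $4h^{-3/2}$.

### 4.2 Random Vertex Labels

Exact colors depend discontinuously on the graph, so we replace them by random bit strings. Fix $0<\alpha\le1$ and $K=\lceil\alpha^{-2}\rceil$. A *labeling scheme* gives each vertex $x$ strings $Z_0,Z_1,\dots,Z_h$, each extending the previous one, with $Z_0$ empty.

A *test of $Z_r$* is a function $g$ from the strings of that length to $[0,1]$. We write
$$\bar g(x)=\mathbb E[g(Z_r)\mid x],\qquad p_g=T_W\bar g.$$
Round $r+1$ is specified by a finite list of tests of $Z_r$. For each listed test $g$, it appends $K$ bits, each equal to $1$ with probability $p_g(x)$. We call $p_g$ the *bias* of these bits. All bits are independent given $x$. A scheme can be run on any graphon $W$, and we denote by $\nu_W$ the law of $Z_h$ at a random vertex.

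For every test $g$ of $Z_h$, an MPNN of depth $h$ computes $\int g\,d\nu_W$. For $r<h$, its feature $H_r$ holds the biases of rounds $1,\dots,r$, together with the values $\bar g$ for the tests listed in round $r+1$. Aggregating the latter produces the next biases. Each $\bar g$ is a fixed polynomial in the biases, with partial derivatives bounded by $K$ on the unit cube. The update map therefore clips the biases to $[0,1]$, copies them and evaluates these polynomials. The last layer evaluates $\bar g$ for the desired test of $Z_h$.

Call the scheme *closed for $(U,W)$* if the following holds. For every $r<h$ and every test $g$ of $Z_r$, listed or not, there is a test $g'$ of $Z_{r+1}$ such that
$$\big(\mathbb E\,|p_g(x)-g'(Z_{r+1})|^2\big)^{1/2}\le2\alpha\tag{3}$$
both on $U$ and on $W$, with the same $g'$.

**Lemma 2.** *If a scheme with $h$ rounds is closed for $(U,W)$ and $\operatorname{TV}(\nu_U,\nu_W)\le\alpha^2$, then $\delta_2(U,W)\le4h^{-3/2}+18\sqrt\alpha$.*

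The proof is in Appendix A.2.

### 4.3 Basic Version of the Network

In the basic scheme, every round lists all $\{0,1\}$-valued tests. The mean of the $K$ bits of a test is within $1/(2\sqrt K)\le\alpha/2$ of its bias in $L^2$. Every test is a convex combination of listed ones. Thus (3) holds with error $\alpha/2$ on all graphons simultaneously.

**Theorem 3.** *For every $D\ge1$, $\operatorname{err}(D)\le4D^{-3/2}$.*

**Proof.** Use the basic scheme with $h=D$, and let the network output the probability vector $\nu_W$. Put $\beta=4D^{-3/2}+18\sqrt\alpha$. Lemma 2 and the bound $\delta_2\le1$ give
$$\delta_2(U,W)\le\beta+\alpha^{-2}\operatorname{TV}(\nu_U,\nu_W)$$
for all $U$ and $W$. Given a $1$-Lipschitz $\xi$, define the Lipschitz readout
$$\psi(\nu)=\inf_W\{\xi(W)+\alpha^{-2}\operatorname{TV}(\nu,\nu_W)\}.$$
Then $\xi(U)-\beta\le\psi(\nu_U)\le\xi(U)$ for all $U$. Since $\alpha$ is arbitrary, the result follows. ∎

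### 4.4 Efficient Version of the Network

The width of the basic network grows as a tower of exponentials. For a given pair of graphons, however, few tests are needed. We select them by an energy increment argument, as in the weak regularity lemma [12].

Consider the experiment that picks $U$ or $W$ by a fair coin, picks a random vertex of that graphon, and generates its label. In Algorithm 1, norms refer to this experiment, and $E$ is conditional expectation given all bits generated so far.

> **Algorithm 1.** Selection of tests
>
> **Input:** graphons $U,W$, number of rounds $h$, accuracy $\alpha$.
>
> For $r=0,\dots,h-1$:
> 1. While some test $g$ of $Z_r$ has $\|p_g-Ep_g\|>\alpha$, list $g$ in round $r+1$, append its $K$ bits and update $E$.
> 2. Let $Z_{r+1}$ be the resulting string.

The analysis in Appendix A.3 shows that at most $3\alpha^{-2}$ tests are listed in total. It gives the following two results.

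**Theorem 4.** *Let $0<\varepsilon\le1$ and $\delta_2(U,W)\ge\varepsilon$. There is an $O(\varepsilon^{-8})$-bounded MPNN of depth $\lceil4\varepsilon^{-2/3}\rceil$ and width $O(\varepsilon^{-4})$, with all feature coordinates in $[0,1]$, such that*
$$|N(U)-N(W)|\ge(\varepsilon/40)^4.$$

**Corollary 5 (inverse counting lemma).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $s=\exp(C\varepsilon^{-2/3}\log(2/\varepsilon))$. If $|t(F,U)-t(F,W)|\le4^{-s}$ for every tree $F$ with at most $s$ vertices, then $\delta_2(U,W)<\varepsilon$.*

## 5 Analysis of the Required Depth

We now show that the exponent obtained in Section 4 cannot be improved.

**Theorem 6.** *For every $h\ge2$, there are simple graphs $G_+$ and $G_-$ on the same vertex set with*
$$\delta_\square(G_+,G_-)\ge10^{-6}h^{-3/2}$$
*and the following properties.*

1. *Every filter network with at most $h-2$ nonlinear layers has the same output on both graphs.*
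2. *Every tree with fewer than $2^{h-1}$ vertices has the same density in both. For every tree, the two densities differ by at most $(19/20)^{2^{h-1}-1}$.*
3. *The outputs of a $\Lambda$-bounded MPNN of any depth $D$ and any width differ by at most $(3\Lambda)^{D+1}h^{-h/2}$.*

We first construct two graphons on a finite space with these properties and then convert them into graphs.

### 5.1 Construction of the Hard Pair

As in the Cai–Fürer–Immerman construction [6], the two objects are assembled from gadgets and differ by one sign. Here we need a gadget that requires a nonlinearity, yet prevents a coupling from losing correlation quickly. We use the absolute value of a sparse signed function. This is orthogonal to the function itself, while centering it removes only a small part of its norm.

Choose a perfect square $m\in[300h,400h]$, and put $\theta=m^{-1/2}$ and $c=1/20$. A point of $X$ is a uniformly random tuple
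$$(i,\sigma,s_1,\dots,s_h)\in\{1,\dots,m\}\times\{\pm1\}^{h+1}.$$
For $1\le r\le h$, define
$$u_r=\sigma\,\mathbf 1[i=r],\qquad f_r=\mathbf 1[i=r]-\frac{\mathbf 1[i>r]}{m-r}.$$
The functions $1,u_r,f_r,s_r$ are mutually orthogonal. For $j<r$, for example, $f_j$ is constant on the support of the mean-zero function $f_r$. Moreover,
$$\|u_r\|^2=\frac1m,\quad\|f_r\|^2=\frac1m\Big(1+\frac1{m-r}\Big),\quad\|f_r\|_1=\frac2m,\quad\sum_r|u_r|\le1,\quad\sum_r|f_r|\le2.\tag{4}$$

Put $v_r=f_r+u_{r+1}$ for $r<h$, and $v_h=f_h$. Define
$$\kappa(x,y)=f_1(y)+\sum_{r=1}^hs_r(x)v_r(y),$$
$$W_\pm(x,y)=\tfrac12+c\big[\kappa(x,y)+\kappa(y,x)\pm\theta s_h(x)s_h(y)\big].$$
Since $|\kappa|\le4$, both kernels take values in $[1/20,19/20]$, and these values are rational. Their operators are
$$T_\pm g=\tfrac12\langle1,g\rangle+c\Big[\langle f_1,g\rangle+\langle1,g\rangle f_1+\sum_r\big(\langle v_r,g\rangle s_r+\langle s_r,g\rangle v_r\big)\pm\theta\langle s_h,g\rangle s_h\Big].\tag{5}$$

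The degree function reveals $f_1$. Linear propagation leads from $f_r$ to $s_r$ and then to $u_{r+1}$. Passing from $u_{r+1}$ to $f_{r+1}$ takes a nonlinearity, and the two graphons differ only at $s_h$.

### 5.2 Invariant Subspaces

Let $\mathcal A_r$ be the algebra of all functions of the variables $\mathbf 1[i=j]$ and $u_j$ for $j\le r$, and $s_j$ for $j<r$. For $1\le r<h$, define
$$\mathcal M_r=\mathcal A_r+\mathcal A_rs_r+\mathcal A_ru_{r+1}.$$
Then $\mathcal A_r\subset\mathcal M_r\subset\mathcal A_{r+1}$, and $\mathcal M_r$ is closed under multiplication by elements of $\mathcal A_r$.

**Lemma 7.** *For $1\le r<h$, the operators $T_+$ and $T_-$ agree on $\mathcal M_r$ and map it into itself.*

**Proof.** Let $j>r$. The sign $s_j$ is independent of all functions in $\mathcal M_r$, so it is orthogonal to them. The function $v_j$ depends only on $(i,\sigma)$ and is supported on $\{i>r\}$. On that event, an element of $\mathcal A_r$ depends only on $s_1,\dots,s_{r-1}$. Since $v_j$ is orthogonal to $1$ and to $u_{r+1}$, it too is orthogonal to $\mathcal M_r$.

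For $g\in\mathcal M_r$, the last term of (5) therefore vanishes. The remaining terms lie in the span of $1,f_1,s_1,\dots,s_r,v_1,\dots,v_r$, which is contained in $\mathcal M_r$. ∎

Property 1 follows by induction on the layers. Let $t\le h-2$, and suppose that $H_t$ is the same for both graphons and has coordinates in $\mathcal A_{t+1}$. Every function formed from it before the next nonlinear layer lies in $\mathcal M_{t+1}$ and is the same for both. The next nonlinear layer then produces identical features in $\mathcal A_{t+2}$.

For property 2, we claim that if $r<h$ and $F$ has fewer than $2^r$ vertices, then $\phi_F$ lies in $\mathcal M_r$ and is the same for both graphons. This is clear for a single vertex, and we induct on the size of $F$. At most one child subtree has $2^{r-1}$ or more vertices. It contributes a factor in $\mathcal M_r$, while the others contribute factors in $\mathcal M_{r-1}\subset\mathcal A_r$. This proves the claim. A tree with at least $2^{h-1}$ vertices has density at most $(19/20)^{2^{h-1}-1}$ in each graphon, which gives the second assertion.

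Property 3 is a perturbed version of the same argument and is proved in Appendix B.2.

### 5.3 Distance Between the Two Graphs

**Lemma 8.** $\delta_\square(W_+,W_-)\ge10^{-6}h^{-3/2}$.

The proof is in Appendix B.1. To obtain simple graphs, choose an even $q$ such that all $qW_\pm(x,y)$ are integers, and replace each point of $X$ by a block of $q$ vertices. Join distinct blocks $x,y$ by a $qW_\pm(x,y)$-regular bipartite graph. Inside block $x$, place a $qW_\pm(x,x)$-regular graph, which exists because $q$ is even and $W_\pm<1$.

Let $J$ extend a function on $X$ to a function that is constant on blocks. It is Markov, it commutes with pointwise maps, and $T_{G_\pm}J=JT_\pm$. Hence $G_\pm$ has the same network outputs and tree densities as $W_\pm$, and is at tree distance zero from it. This completes the proof of Theorem 6.

Combining Theorem 6 with Section 4 gives the following.

**Corollary 9.** *For either tree distance, in the worst case over pairs of graphs at distance at least $\varepsilon$, the following hold as $\varepsilon\to0$.*

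1. *Separation takes $\Theta(\varepsilon^{-2/3})$ layers of an MPNN, and also $\Theta(\varepsilon^{-2/3})$ nonlinear layers of a filter network.*
2. *Among $\Lambda$-bounded MPNNs of depth $D$ with margin $(\varepsilon/40)^4$, the optimal value of $D\log(3\Lambda)$ is $\Theta(\varepsilon^{-2/3}\log(1/\varepsilon))$.*
3. *The smallest distinguishing tree has between $\exp(\Omega(\varepsilon^{-2/3}))$ and $\exp(O(\varepsilon^{-2/3}\log(1/\varepsilon)))$ vertices.*

*Moreover, $\operatorname{err}(D)=\Theta(D^{-3/2})$.*

For the last lower bound, take $h=D+2$ and $\xi=\delta_\square(\cdot,G_+)$. A network of depth $D$ returns the same value on $G_+$ and $G_-$, so on one of them its error is at least $\delta_\square(G_+,G_-)/2$.

## 6 Extension to Sparse Graphs

Division by $n$ makes all sparse graphs close to the empty graph. A more informative model takes a graph together with an upper bound $k$ on its degrees, and lets $T$ be the adjacency matrix divided by $k$. The bound $k$ may vary from graph to graph. We define MPNNs and $\delta_\square$ by the same formulas as before, and write $\operatorname{err}_{\mathrm{sp}}(D)$ for the approximation error over all such inputs.

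The operator $T$ is still a contraction on $L^1$, $L^2$ and $L^\infty$, but its Hilbert–Schmidt norm is no longer uniformly bounded. This changes the optimal rate, as we prove in Appendix C.

**Theorem 10.** *For the distance $\delta_\square$, $\operatorname{err}_{\mathrm{sp}}(D)=\Theta(D^{-1})$.*

## 7 Conclusion

We have shown that detecting tree distance $\varepsilon$ takes $\Theta(\varepsilon^{-2/3})$ message passing layers, uniformly in the size of the graphs. Linear propagation between the layers does not reduce this order. The same analysis makes the inverse counting lemma for trees quantitative, and gives the optimal dependence of approximation error on depth for both dense and sparse graphs. Two questions remain: whether the logarithmic factor in the exponent of the tree size can be removed, and how wide a single network must be to separate all pairs at distance $\varepsilon$.

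## Appendix A. Analysis of the Separating Networks

### A.1 Proof of Lemma 1

Put $E_{-1}=0$, $\Delta_r=E_r-E_{r-1}$, $Q_r=I-E_r$ and $B_r=\Delta_{r+1}A\Delta_r$. The $\Delta_r$ are mutually orthogonal projections. The operators $B_r$ and $B_r^*$ are distinct blocks of the self-adjoint operator $A$, so
$$2\sum_{r<h}\|B_r\|^2\le\|A\|_{HS}^2\le1.$$
Hence the set $\mathcal I=\{0\le r<h:\|B_r\|\le h^{-1/2}\}$ has at least $h/2$ elements. Define the Markov operator $S=|\mathcal I|^{-1}\sum_{r\in\mathcal I}E_r$.

For each $r<h$,
$$AE_r-E_rA=Q_rAE_r-(Q_rAE_r)^*,\qquad Q_rAE_r=B_r+Q_rAE_{r-1}+Q_{r+1}AE_r\Delta_r.\tag{6}$$
By (2), each of the last two terms has norm at most $\eta$. The $B_r$ act on mutually orthogonal subspaces and have mutually orthogonal ranges, so $\|\sum_{r\in\mathcal I}B_r\|\le h^{-1/2}$. It follows that
$$\|AS-SA\|\le2|\mathcal I|^{-1}h^{-1/2}+4\eta\le4h^{-3/2}+4\eta.$$
Taking adjoints in (2) gives $\|S(A-A')\|\le\eta$. Therefore $\|AS-SA'\|\le4h^{-3/2}+5\eta$.

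Finally, let $J_X$ and $J_Y$ be the Markov isometries embedding $L^2(X)$ and $L^2(Y)$ in $L^2(\Omega)$. Then $A=J_XT_UJ_X^*$ and $A'=J_YT_WJ_Y^*$. The Markov operator $S_0=J_X^*SJ_Y$ satisfies
$$T_US_0-S_0T_W=J_X^*(AS-SA')J_Y,$$
which proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\tau=\operatorname{TV}(\nu_U,\nu_W)$. Couple a labeled vertex $(x,Z^U_h)$ of $U$ with a labeled vertex $(y,Z^W_h)$ of $W$ so that the labels differ with probability $\tau$. Let $\Omega$ be this probability space, and let $E_r$ condition on $Z^U_r$.

Let $g$ be a test of $Z_r$, and take $g'$ from (3). Since $A[g(Z_r^U)]$ is the function $p_g(x)$ computed on $U$,
$$\|(I-E_{r+1})A[g(Z^U_r)]\|\le2\alpha.$$
Next, consider the sequence
$$A[g(Z^U_r)],\quad g'(Z^U_{r+1}),\quad g'(Z^W_{r+1}),\quad A'[g(Z^W_r)],\quad A'[g(Z^U_r)].\tag{7}$$
Its consecutive $L^2$ distances are at most $2\alpha$, $\sqrt\tau$, $2\alpha$ and $\tau$. The last of these uses that the kernel of $A'$ is bounded by $1$. As $\tau\le\alpha^2$, we get $\|(A-A')[g(Z^U_r)]\|\le6\alpha$.

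It remains to pass from bounded tests to operator norms. Let $R$ be either $(I-E_{r+1})AE_r$ or $(A-A')E_r$, and let $\|f\|\le1$. The kernels of $A$ and $A-A'$ are bounded in absolute value by $1$. Thus $R^*f$ is a function of $Z_r^U$ with values in $[-1,1]$, and so is a difference of two tests. The preceding bounds give $\|RR^*f\|\le12\alpha$, whence $\|R\|\le\sqrt{12\alpha}$. Lemma 1 finishes the proof, since $5\sqrt{12}<18$. ∎

### A.3 Analysis of Algorithm 1

**Proof of Theorem 4.** Take $h=\lceil4\varepsilon^{-2/3}\rceil$ and $\alpha=(\varepsilon/40)^2$. Realize the experiment of Section 4.4 on a fixed probability space, generating the bits from an infinite sequence of independent uniform seeds. Let $\bar T$ average out the seeds and then apply $T_U$ or $T_W$, according to the coin. Then
$$\|\bar T\|_{HS}^2=\|T_U\|_{HS}^2+\|T_W\|_{HS}^2\le2,\qquad p_g=\bar T[g(Z_r)].$$

Suppose that listing $g$ changes $E$ into $E'$. The mean of the new bits is within $\alpha/2$ of $p_g$ in $L^2$, so
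$$\|(E'-E)p_g\|^2=\|p_g-Ep_g\|^2-\|p_g-E'p_g\|^2\ge\tfrac34\alpha^2.$$
Since $\|g(Z_r)\|\le1$, this implies
$$\|E'\bar T\|_{HS}^2-\|E\bar T\|_{HS}^2=\|(E'-E)\bar T\|_{HS}^2\ge\tfrac34\alpha^2.$$
The algorithm therefore lists $d\le3\alpha^{-2}$ tests in total, and generates $M=Kd\le6\alpha^{-4}$ bits.

When round $r+1$ ends, every test $g$ of $Z_r$ has $\|p_g-Ep_g\|\le\alpha$. The function $Ep_g$ is given by a test of $Z_{r+1}$ that does not depend on the coin. Conditioning on the coin increases the error by at most a factor $\sqrt2$. Thus the scheme is closed for $(U,W)$.

Our parameters satisfy $4h^{-3/2}+18\sqrt\alpha<\varepsilon$. Lemma 2 then forces $\operatorname{TV}(\nu_U,\nu_W)>\alpha^2$. Let $g_*$ be the indicator of an event attaining this total variation distance. The network of Section 4.2 for $g_*$ has depth $h$, width at most $d$ and margin greater than $\alpha^2$. Each update copies some coordinates and evaluates at most $d$ polynomials, each of which is $K\sqrt d$-Lipschitz on the unit cube. All values lie in $[0,1]$, so the network is $(M+1)$-bounded. ∎

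**Proof of Corollary 5.** Suppose that $\delta_2(U,W)\ge\varepsilon$, and use the scheme just constructed. Put $n_r=(M+1)^r$. We claim that for every test $g$ of $Z_r$, the function $\bar g$ is a linear combination of functions $\phi_F$ with at most $n_r$ vertices. The coefficients do not depend on the graphon on which the scheme is run, and their absolute values sum to at most $3^{n_r-1}$.

For $r=0$, the function $\bar g$ is a constant in $[0,1]$. Assume the claim up to $r$. Applying $T_W$ adds a new root, so each bias $p_j$ of a bit of $Z_{r+1}$ is a combination of trees with at most $n_r$ edges. For a test of $Z_{r+1}$,
$$\bar g=\sum_zg(z)\prod_jp_j^{z_j}(1-p_j)^{1-z_j},$$
with at most $M$ factors in each product. Multiplication glues trees at their roots. The resulting trees have at most $Mn_r\le n_{r+1}-1$ edges, and the absolute coefficient sum is at most
$$(1+2\cdot3^{n_r-1})^M\le3^{Mn_r}\le3^{n_{r+1}-1}.$$
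This proves the claim.

Applying it to $g_*$ gives a tree with at most $n_h$ vertices whose two densities differ by more than $\alpha^23^{-n_h}$. For a sufficiently large absolute $C$, we have $n_h\le s$ and $\alpha^23^{-n_h}\ge4^{-s}$. This contradicts the hypothesis. ∎

## Appendix B. Analysis of the Hard Pair

### B.1 Proof of Lemma 8

Fix a Markov operator $S$. Put $R=T_+S-ST_-$, $\gamma=\|R\|_{\infty\to1}$ and $\Gamma(f,g)=\langle f,Sg\rangle$, so that
$$\langle f,Rg\rangle=\Gamma(T_+f,g)-\Gamma(f,T_-g).$$
Note that $\Gamma$ vanishes when one argument is constant and the other has mean zero. From (5),
$$T_\pm1=\tfrac12+cf_1,\qquad T_\pm f_r=c\|f_r\|^2(s_r+\mathbf 1[r=1]),$$
$$T_\pm u_{r+1}=\frac cms_r,\qquad T_\pm s_r=cv_r\pm c\theta\,\mathbf 1[r=h]\,s_h.$$

We follow the normalized correlations $a_r=m\Gamma(f_r,f_r)$ and $b_r=m\Gamma(u_r,u_r)$ along the chain. If $\gamma$ is small, they must start near $1$, decrease slowly, and yet end near or below $0$.

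*Start of the chain.* We have $\langle f_1,R1\rangle=c\|f_1\|^2-c\,\Gamma(f_1,f_1)$. Therefore
$$a_1\ge1-m\gamma/c.\tag{8}$$

*Linear steps.* For $r<h$,
$$\langle u_{r+1},Rs_r\rangle=\frac cm\Gamma(s_r,s_r)-c\,\Gamma(u_{r+1},f_r)-c\,\Gamma(u_{r+1},u_{r+1}),$$
$$\langle s_r,Rf_r\rangle=c\,\Gamma(f_r,f_r)+c\,\Gamma(u_{r+1},f_r)-c\|f_r\|^2\,\Gamma(s_r,s_r).$$
Let $e_r$ be the sum of the two left-hand sides. The mixed terms cancel, and (4) gives
$$\frac mce_r=a_r-b_{r+1}-\frac{\Gamma(s_r,s_r)}{m-r}.$$
Hence
$$b_{r+1}\ge a_r-\frac2m-\frac mce_r.\tag{9}$$
We have $\sum_ru_r^2\le1$, $\sum_rf_r^2\le2$ and $\sum_rs_r^2=h$ pointwise. Applying (1) to each of the two sums gives
$$\sum_{r<h}e_r\le2(1+\sqrt2)\gamma\sqrt h\le5\gamma\sqrt h.\tag{10}$$

*Nonlinear steps.* Let $i$ and $i'$ be the first coordinates of the two coupled points. Expanding the definition of $f_r$ and dropping a nonnegative term gives
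$$\Gamma(f_r,f_r)\ge\Pr(i=i'=r)-\frac2{m(m-r)}.$$
Since $\Pr(i=i'=r)\ge\Gamma(u_r,u_r)$, we obtain $a_r\ge b_r-4/m$. Together with (8)–(10), this yields
$$a_h\ge1-\frac{6h}m-(1+5\sqrt h)\frac{m\gamma}c.\tag{11}$$

*End of the chain.* The two operators differ at $s_h$, and
$$\langle s_h,Rs_h\rangle=c\,\Gamma(f_h,s_h)-c\,\Gamma(s_h,f_h)+2c\theta\,\Gamma(s_h,s_h),$$
$$\langle f_h,Rs_h\rangle=c\|f_h\|^2\,\Gamma(s_h,s_h)-c\,\Gamma(f_h,f_h)+c\theta\,\Gamma(f_h,s_h).$$
Each mixed correlation is at most $\|f_h\|_1=2/m$ in absolute value. The first identity therefore gives $|\Gamma(s_h,s_h)|\le2\theta+\gamma\sqrt m/(2c)$. Substituting this into the second and using $m\|f_h\|^2\le2$, we get
$$a_h\le6\theta+2m\gamma/c.\tag{12}$$

Since $m\ge300h\ge600$, inequalities (11) and (12) imply
$$8\sqrt h\,\frac{m\gamma}c\ge1-\frac{6h}m-6\theta\ge\frac12.$$
With $m\le400h$ and $c=1/20$, this gives $\gamma\ge h^{-3/2}/128000$. The lemma follows from $\|R\|_\square\ge\gamma/4$. ∎

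### B.2 Proof of Property 3 in Theorem 6

Let $Q_r$ be the orthogonal projection onto the complement of $\mathcal A_r$, applied coordinatewise to vector-valued features. For $1\le r<h$, Lemma 7 gives $Q_{r+1}T_\pm=Q_{r+1}T_\pm Q_r$.

The range of $Q_r$ is orthogonal to $1$ and $f_1$. By (5) and orthogonality, the norm of $T_\pm$ on this range is at most $c(\max_j\|v_j\|+\theta)\le\theta$. Hence
$$\|Q_{r+1}T_\pm g\|\le\theta\|Q_rg\|.\tag{13}$$

Let $H_t^\pm$ be the features on $W_\pm$, and put $L_t=(3\Lambda)^{t+1}$. From $\|H^\pm_{t+1}\|\le\Lambda(1+2\|H_t^\pm\|)$ we get $\|H_t^\pm\|\le L_t$. Projecting both arguments of $\Phi_{t+1}$ onto $\mathcal A_{r+1}$ produces a feature with coordinates in $\mathcal A_{r+1}$. By (13),
$$\|Q_{r+1}H^\pm_{t+1}\|\le\Lambda\big(\|Q_{r+1}H^\pm_t\|+\theta\|Q_rH^\pm_t\|\big).$$
Induction on $t$ now gives $\|Q_rH_t^\pm\|\le L_t\theta^{r-1}$ for $1\le r\le h$. The cases $r=1$ and $t=0$ are immediate.

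Finally, $(T_+-T_-)g=2c\theta\langle s_h,g\rangle s_h$, and $s_h$ is orthogonal to $\mathcal A_h$. Thus
$$\|H^+_{t+1}-H^-_{t+1}\|\le\Lambda\big(2\|H^+_t-H^-_t\|+L_t\theta^h\big).$$
A second induction gives $\|H_D^+-H_D^-\|\le L_D\theta^h\le(3\Lambda)^{D+1}h^{-h/2}$. This also bounds the difference of the outputs. ∎

## Appendix C. Proof of Theorem 10

**Upper bound.** Run the basic scheme with $h=D$, and couple the labeled vertices as in Appendix A.2. The consecutive $L^1$ distances in (7) are at most $\alpha/2$, $\tau$, $\alpha/2$ and $\tau$, because $A'$ is an $L^1$ contraction. Writing a function with values in $[-1,1]$ as a difference of two tests, we obtain (2) in the norm $\|\cdot\|_{\infty\to1}$, with $\eta=2\alpha+4\tau$.

Let $S$ be the average of $E_0,\dots,E_{h-1}$, and use (6). Orthogonality gives $\|\sum_rB_r\|\le1$. The two remaining terms in (6) have $\infty\to1$ norms at most $\eta$ and $2\eta$. This norm is unchanged by taking adjoints, so the argument of Appendix A.1 gives
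$$\delta_\square\le\frac2h+7\eta=\frac2h+14\alpha+28\tau.$$
The readout in the proof of Theorem 3, with $28$ in place of $\alpha^{-2}$, yields $\operatorname{err}_{\mathrm{sp}}(D)\le2/D$.

**Lower bound.** Let $h=D+1$. Take $X=\{\pm1\}^{2h+1}$ with the uniform measure and coordinates $a,u_1,\dots,u_h,s_1,\dots,s_h$. Put $f_r=au_r$, and define $v_r$ as in Section 5.1. Define Markov operators
$$Pg(x)=\mathbb E\big[g(y)\mid f_r(y)=s_r(x)\text{ for all }r\le h\big],$$
$$\tilde Pg(x)=\mathbb E\big[g(y)\mid u_{r+1}(y)=s_r(x)\text{ for all }r<h\big].$$
Let $T_\pm$ be the sum of $\frac18(P+P^*+\tilde P+\tilde P^*)$ and the integral operator with kernel
$$\tfrac14+\tfrac1{32}\big[2a(x)+2a(y)+f_1(x)+f_1(y)\pm s_h(x)s_h(y)\big].$$

The matrices $T_\pm$ are symmetric, nonnegative and rational, with row sums at most $1$. Choose $k$ so that both $kT_\pm$ are integer matrices. The block construction of Section 5.3, with degrees $k(T_\pm)_{xy}$ and an even block size larger than $k$, realizes them as simple graphs with degree bound $k$. It therefore suffices to study $T_\pm$.

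For $1\le r<h$, the two operators agree on functions of $(a,u_1,\dots,u_r,s_1,\dots,s_r)$. They map these to functions of the same variables and $u_{r+1}$. Hence every MPNN of depth $h-1=D$ has the same output on both.

Fix a Markov operator $S$, and define $R$, $\gamma$ and $\Gamma$ as in Appendix B.1. The common degree function is $w=T_\pm1=\frac34+\frac1{32}(2a+f_1)$, and
$$\tfrac12\mathbb E\,(w(x)-w(y))^2=\langle w,R1\rangle\le\gamma.$$
Distinct values of $(a,f_1)$ give values of $w$ that differ by at least $1/16$. The coupled points thus agree in both $a$ and $f_1$, except with probability at most $512\gamma$. Consequently,
$$\Gamma(f_1,f_1)\ge1-1024\gamma,\qquad\Gamma(f_r,f_r)\ge\Gamma(u_r,u_r)-1024\gamma.\tag{14}$$

Direct calculation gives
$$T_\pm f_r=\frac{s_r}8+\frac{\mathbf 1[r=1]}{32},\qquad T_\pm u_{r+1}=\frac{s_r}8,\qquad T_\pm s_r=\frac{v_r}8\pm\frac{\mathbf 1[r=h]\,s_h}{32}.$$
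For $r<h$, the mixed terms again cancel:
$$\langle u_{r+1},Rs_r\rangle+\langle s_r,Rf_r\rangle=\tfrac18\big[\Gamma(f_r,f_r)-\Gamma(u_{r+1},u_{r+1})\big].$$
The left side is at most $2\gamma$. With (14), this gives $\Gamma(f_h,f_h)\ge1-1040h\gamma$.

At the end of the chain,
$$\langle s_h,Rs_h\rangle+\langle f_h,Rf_h\rangle=\tfrac1{16}\Gamma(s_h,s_h),$$
$$\langle f_h,Rs_h\rangle=\tfrac18\big[\Gamma(s_h,s_h)-\Gamma(f_h,f_h)\big]+\tfrac1{32}\Gamma(f_h,s_h).$$
These identities imply $\Gamma(f_h,f_h)\le\frac14+40\gamma$. Comparing the two bounds gives $\gamma\ge1/(1440h)$, so the two graphs are at distance $\Omega(1/D)$. Taking the distance from one of them as the target function proves $\operatorname{err}_{\mathrm{sp}}(D)=\Omega(1/D)$. ∎
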